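# A Nyquist Threshold for Feature Heterophily in Graphon Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ma, Mateos and Ruiz generate node features by passing white noise through a polynomial filter of the Laplacian of a graphon random graph. For a fixed filter, they show that the limiting feature heterophily depends on the graphon only through its degree function $\delta$. We determine how fast the filter order may grow with the number $n$ of nodes before this law fails. For Lipschitz graphons with a smooth, strictly increasing degree function, the sharp threshold is $\pi n\min\sqrt{\delta(1-\delta)}$. Above it the heterophily acquires aliasing terms, which we compute for every order linear in $n$ and which can separate graphons with equal degree functions. The cause is that the Laplacian eigenvalues are not locally equidistributed modulo one. We find all Fourier coefficients of their limiting law.

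## 1. Introduction

A generative model for graphs and features is useful as a benchmark when its output can be predicted from its parameters. Wang et al. [1] combine a graphon $W$ with the stationary signal model of [2]. They prove that, for a fixed filter $f$, the feature heterophily converges to $\int_0^1\delta(x)f(\delta(x))^2dx$. We call this the *degree law*. It raises a question: how selective must a filter be before the heterophily detects anything besides the degrees?

We give two answers. First, the degree law holds for all bounded filters up to order $\kappa_*n$, where $\kappa_*=\pi\min\sqrt{\delta(1-\delta)}$, and this constant cannot be increased. Second, at every linear order the heterophily equals the degree law plus finitely many explicit terms. Both answers follow from computing the Laplacian spectral density on the scale of one eigenvalue spacing. On that scale the density is periodic and not constant, because the eigenvalues retain a trace of the integrality of the degrees.

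The link between the unnormalized Laplacian and the degree function was developed in [3, 4]. The eigenvalue bounds of [4, 5] have resolution at best $\sqrt{\log n/n}$, so they do not reach filters of order $\sqrt n$. Local spectral statistics are known for Erdős–Rényi Laplacians [6], where $\delta$ is constant. For heterogeneous degrees, eigenvector localization has been studied numerically and by physics methods [7, 8], and the Laplacian resembles a Rosenzweig–Porter matrix at its localization transition. The recent local laws for that model [9] require a deformation independent of the noise and windows containing a power of $n$ eigenvalues. Here the diagonal is determined by the off-diagonal entries, and the windows contain boundedly many eigenvalues. Our proof combines Lindeberg's replacement method with a lattice version of Lloyd's solution for Cauchy disorder [10].

## 2. Preliminaries

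### 2.1 Graphs and graph signals

Let $G_n$ be a simple graph on $n$ nodes, with adjacency matrix $\mathbf A$, degrees $d_j$ and Laplacian $\mathbf L=\operatorname{diag}(d_j)-\mathbf A$. The eigenvalues $\lambda_1,\dots,\lambda_n$ of $\mathcal L_n=\mathbf L/n$ lie in $[0,1]$.

**Definition 1 (Stationary signals [1, 2]).** A *filter of order $K$* is a real polynomial $f$ of degree at most $K$, normalized so that $\sup_{[0,1]}|f|\le1$. It generates the features $X=f(\mathcal L_n)X_0$, where $X_0\in\mathbb R^{n\times d}$ has i.i.d. $\mathcal N(0,1/d)$ entries independent of the graph.

Filters may depend on $n$ but are deterministic. The dimension $d=d(n)\ge1$ is arbitrary.

### 2.2 Graphons

A graphon is a symmetric measurable map $W:[0,1]^2\to[0,1]$. To sample $G_n$, draw i.i.d. uniform $u_1,\dots,u_n$ and join $i\ne j$ independently with probability $W(u_i,u_j)$. Write $W_x=W(x,\cdot)$ and $\delta(x)=\int W_x$. The graphon Laplacian on $L^2[0,1]$ is
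$$(\mathcal L_Wg)(x)=\delta(x)g(x)-\int_0^1W(x,y)g(y)\,dy .$$
We will evaluate its resolvent on the spectrum using the following classical result.

**Theorem 1 (Birman–Èntina; see [11, §6.1]).** If $H$ is self-adjoint and $\Phi$ is Hilbert–Schmidt, then for almost every real $E$ the operator $\Phi^*(H-E+\mathrm it)^{-1}\Phi$ converges in Hilbert–Schmidt norm as $t\downarrow0$.

### 2.3 Feature heterophily

**Definition 2 (Feature heterophily [1]).** The feature heterophily is $h_{G_n}=n^{-1}\operatorname{Tr}(\mathcal L_nXX^\top)$.

Given the graph, this Gaussian quadratic form has variance at most $2/(nd)$. Hence, for any filters $f_n$,
$$h_{G_n}=\frac1n\sum_{j=1}^n\lambda_jf_n(\lambda_j)^2+o_P(1),\tag{1}$$
where $o_P(1)$ tends to zero in probability. We say that $(f_n)$ *obeys the degree law* if
$$h_{G_n}=\int_0^1\delta(x)f_n(\delta(x))^2dx+o_P(1).$$

## 3. Theoretical Results

We keep the Lipschitz hypothesis of [1] and require that the latent variable order the nodes by degree. The following assumption is in force throughout.

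**Assumption 3.1.** The graphon $W$ is $L_W$-Lipschitz. On $[0,1]$ we have $0<\delta<1$, and $\delta'$ is positive and Lipschitz.

Put $\Delta=(\delta(0),\delta(1))$. The degree density on $\Delta$ is $\rho(E)=1/\delta'(\delta^{-1}(E))$.

**The threshold.** Let
$$\kappa_*=\pi\min_{x\in[0,1]}\sqrt{\delta(x)(1-\delta(x))}.$$

**Theorem 2 (Nyquist threshold).** Every sequence of filters of orders $K_n$ obeys the degree law if and only if $\limsup K_n/n\le\kappa_*$.

The constant has a sampling interpretation. Near $\lambda$, a filter of order $K$ oscillates with angular frequency at most $K/\sqrt{\lambda(1-\lambda)}$. The normalized degrees lie on the grid $\mathbb Z/n$, whose Nyquist frequency is $\pi n$. The eigenvalues need not lie on this grid, but they inherit its threshold.

**Heterophily above the threshold.** For $\operatorname{Im}z<0$, define
$$M_z(x,x')=\langle W_x,(\mathcal L_W-z)^{-1}W_{x'}\rangle,\qquad \Gamma_z(x)=\int_0^1\frac{W(x,y)(1-W(x,y))}{\delta(y)-z}\,dy .$$

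**Proposition 3.1.** For almost every $E$, the functions $M_{E-\mathrm it}$ and $\Gamma_{E-\mathrm it}$ converge uniformly as $t\downarrow0$ to continuous functions $M_E$ and $\Gamma_E$.

*Proof.* The map $\Phi(\alpha,\beta,g)=\alpha+\beta W_0+\int_0^1g(v)\,\partial_vW_v\,dv$ from $\mathbb C^2\oplus L^2$ to $L^2$ is Hilbert–Schmidt. We have $W_x=\Phi(0,1,1_{[0,x]})$ and $1-W_x=\Phi(1,-1,-1_{[0,x]})$, with arguments bounded in norm. Apply Theorem 1 to $\mathcal L_W$ and to multiplication by $\delta$. ∎

Fix such an $E\in\Delta$, and set
$$x=\delta^{-1}(E),\qquad p=W(x,x),\qquad \Sigma(E)=-M_E(x,x)-\Gamma_E(x).$$
Let $A^{(r)}$ be the adjacency matrix of an Erdős–Rényi graph $G(r,p)$, and let
$$V=-A^{(r)}-M_E(x,x)\mathbf 1\mathbf 1^\top-\Gamma_E(x)I_r .$$
Define $c_0=\rho$, $c_{-k}=\overline{c_k}$ and, for $k\ge1$,
$$c_k(E)=\rho+\sum_{r=1}^k\frac{\rho^r}{r!}\sum_{\substack{k_1+\dots+k_r=k\\k_l\ge1}}\ \sum_{N\ge r}\frac{k(2\pi\mathrm i)^N}{N}\sum_{\mathbf j}\mathbb E\big[V_{j_1j_2}\cdots V_{j_Nj_1}\big]\prod_{l=1}^r\frac{k_l^{N_l-1}}{(N_l-1)!}.\tag{2}$$
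Here $\rho=\rho(E)$, the word $\mathbf j\in\{1,\dots,r\}^N$ must contain every letter, and $N_l$ counts the occurrences of $l$. The series converges absolutely because $\prod_l(N_l-1)!\ge(N-r)!/r^N$. For $k=1$ it sums to
$$c_1(E)=\rho(E)\,e^{2\pi\mathrm i\Sigma(E)}\ne0.\tag{3}$$

**Theorem 3 (Heterophily at linear order).** Let $m\ge0$ be an integer. If the filters $f_n$ have orders $K_n$ with $\limsup K_n/n\le(m+1)\kappa_*$, then
$$h_{G_n}=\int_0^1\delta(x)f_n(\delta(x))^2dx+2\operatorname{Re}\sum_{k=1}^m\int_\Delta E f_n(E)^2\,c_k(E)\,e^{-2\pi\mathrm iknE}\,dE+o_P(1).$$

**Theorem 4 (Laplacian eigenvalues modulo one).** For every continuous $g$ on $[0,1]$ and every $k\in\mathbb Z$,
$$\frac1n\sum_{j=1}^ng(\lambda_j)\,e^{2\pi\mathrm ikn\lambda_j}\longrightarrow\int_\Delta g(E)\,c_k(E)\,dE\quad\text{in probability.}$$

Theorem 4 determines the limiting joint law of $(\lambda_j,\,n\lambda_j\bmod1)$. By (3), every open interval in $\Delta$ contains a subinterval for which the corresponding eigenvalues of $\mathbf L$ are not equidistributed modulo one.

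*Proof outline.* Put
$$\varepsilon=e^{-\sqrt{\log n}},\qquad\eta=\varepsilon^3n,\qquad\gamma_\eta(y)=\frac{\eta}{\pi(y^2+\eta^2)}.$$
Let $\Omega=\operatorname{diag}(\omega_j)$, where the $\omega_j$ are i.i.d. integers, independent of the graph, with $\mathbb P(\omega_j=k)=\tanh(\pi\eta)\gamma_\eta(k)$. Call a Schwartz function $\psi$ *bandlimited* if $\hat\psi(t)=\int\psi(y)e^{-\mathrm ity}dy$ has compact support.

The first lemma says that this large integer perturbation preserves the spectral density even on the unit scale. The second computes the perturbed density.

**Lemma 3.1.** Fix a real bandlimited $\psi$ and a compact set $\mathcal K\subset\Delta$. If the $F_n$ are deterministic, measurable, bounded by one and supported in $n\mathcal K$, then
$$\tfrac1n\operatorname{Tr}(\psi*F_n)(\mathbf L)=\tfrac1n\mathbb E_\omega\operatorname{Tr}(\psi*F_n)(\mathbf L+\Omega)+o_P(1).$$

**Lemma 3.2.** Let $E\in\Delta$ be as in Proposition 3.1. For every bandlimited $\psi$ and deterministic real $s=nE+O(1)$,
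$$\mathbb E_\omega\operatorname{Tr}\psi(\mathbf L+\Omega-s)=\sum_{k\in\mathbb Z}c_k(E)\,\hat\psi(2\pi k)\,e^{-2\pi\mathrm iks}+o_P(1).$$

Integrating over $E$ and identifying the frequencies available to a polynomial gives the theorems. Complete proofs are in the Appendix. ∎

The convergence here is in probability, whereas the fixed-filter result of [1] is almost sure. Assumption 3.1 also excludes Erdős–Rényi and block models, whose degree laws have atoms.

We close with two examples. Write $\bar\delta=\int\delta$ and $S=\lim_{t\downarrow0}\int_0^1(\delta(y)-E+\mathrm it)^{-1}dy$.

**Example 3.1 (Additive graphon).** Let $W(x,y)=\delta(x)+\delta(y)-\bar\delta$, so that $p=2E-\bar\delta$. On mean-zero functions, $\mathcal L_W$ is the compression of multiplication by $\delta$. The Schur complement formula gives $M_E(x,x)=-p-1/S$, and therefore
$$\Sigma(E)=1/S-p(1-p)S+5E-2\bar\delta-1 .$$

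**Example 3.2 (Equal degrees, different heterophily).** Take $\delta(x)=(1+x)/3$. The additive graphon and the product graphon $2\delta(x)\delta(y)$ both have this degree function. At $E=1/2$ we have $S=-3\pi\mathrm i$. Example 3.1 and the rank-one resolvent formula give, respectively,
$$\Sigma=\tfrac12-\tfrac S4+\tfrac1S\qquad\text{and}\qquad\Sigma=\tfrac12-\tfrac S4+\tfrac1{S+2}.$$
The imaginary parts differ, so by continuity the two functions $c_1$ differ near $1/2$. By (13) below, a single sequence of filters of linear order gives different limiting heterophily on the two graphons.

## 4. Numerical results

The values here are evaluations of (3); no simulations were run. For $W(x,y)=(x+y)/2$ we have $\kappa_*=\pi\sqrt3/4\approx1.36$. By Example 3.1, the relative amplitude of the first harmonic at $E=\delta(x)$ is
$$\frac{|c_1|}{\rho}=\exp\Big(-4\pi^2x(1-x)-\frac{\pi^2}{\pi^2+\log^2\frac{1-x}{x}}\Big).$$

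| $x$ | 0.001 | 0.01 | 0.05 | 0.1 | 0.5 |
|---|---|---|---|---|---|
| relative amplitude | 0.81 | 0.49 | 0.090 | 0.015 | $1.9\cdot10^{-5}$ |

The oscillation is strong near the ends of the degree range, where aliasing begins, and very weak in the middle.

## 5. Appendix

We write $X\lesssim Y$ for $X\le C(\log n)^CY$. Note that $\varepsilon=n^{-o(1)}$, while $\varepsilon^c(\log n)^C\to0$ for all $c,C>0$. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We omit such complements from expectations of polynomially bounded quantities.

Besides the Hoeffding, Hanson–Wright and matrix Bernstein inequalities [13], we use Platonov's local limit theorem (see [12]). It states that the point probabilities of a sum of independent Bernoulli variables with mean $\mu$ and variance $v$ differ from the $\mathcal N(\mu,v)$ density by at most $C/v$, with $C$ universal.

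### 5.1 Proof of Lemma 3.1

We may assume that $F_n$ is real. The function $F=\psi*F_n$ is entire, and
$$|F(z)|+|F'(z)|\le C(1+\operatorname{dist}(z,n\mathcal K))^{-3}\qquad(|\operatorname{Im}z|\le2).\tag{4}$$
For a real symmetric matrix $B$ of size $n-1$, a vector $a\in[0,1]^{n-1}$ and $w\in\mathbb R$, define
$$H=\begin{pmatrix}w&-a^\top\\-a&B\end{pmatrix},\qquad\tau(a,B,w)=\operatorname{Tr}F(H)-\operatorname{Tr}F(B),\qquad P_w(v)=v^\top(1+|B-w|)^{-1}v .$$

**Claim 1.** Let $a+b\in[0,1]^{n-1}$, with $b$ supported on a set $J$.

(a) A symmetric perturbation of $B$ of norm at most one changes $P_w$ by at most a constant factor.

(b) $|\tau(a,B,w)|\lesssim1+P_w(a)$. If $\operatorname{dist}(w,n\mathcal K)\ge cn$, then $|\tau(a,B,w)|\lesssim1$.

(c) $|\tau(a,B+\operatorname{diag}b,w)-\tau(a,B,w)|\le CU_w$, where $U_w$ depends only on $a,B,J,w$. If $a,B$ are fixed and $J$ contains each index with probability $\theta$, then $\mathbb E_JU_w\lesssim\theta P_w(a)$.

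(d) $|\tau(a+b,B,w)-\tau(a,B,w)|^2\lesssim P_w(b)\,(1+P_w(a)+P_w(b))$.

*Proof.* Put $R=R(z)=(B-z)^{-1}$, $m=a^\top Ra$ and $y=w-z$. Then $\det(H-z)=(y-m)\det(B-z)$, and
$$|m|\ge|\operatorname{Im}z|\,\|Ra\|^2,\qquad|y-m|\ge|\operatorname{Im}z|\,(1+\|Ra\|^2).\tag{5}$$

(a) For $T>0$, the integral $\int_T^\infty(s^2+t^2)^{-1}dt$ lies between $(T+|s|)^{-1}$ and twice that value. Hence $P_w(v)$ is comparable to $\int_1^\infty\|R(w+\mathrm it)v\|^2dt$. By the resolvent identity, the perturbation changes this integrand by a factor of at most $4$.

(b) Let $\mathcal C$ be the positively oriented boundary of the strip $|\operatorname{Im}z|<2$. Cauchy's formula and integration by parts give
$$\tau=-\frac1{2\pi\mathrm i}\int_{\mathcal C}F'(z)\log(y-m)\,dz,\qquad F(w)=-\frac1{2\pi\mathrm i}\int_{\mathcal C}F'(z)\log y\,dz.\tag{6}$$
The numbers $y$ and $y-m$ lie in the same open half-plane, and $|\log(y-m)-\log y|\lesssim|m|/|y|$. This is clear if $|m|\le|y|/2$. Otherwise both moduli lie in $[2,2n]$, so the difference is $O(\log n)$.

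For real $\beta$ and $z\in\mathcal C$,
$$\frac1{|\beta-z||w-z|}\le\frac C{1+|\beta-w|}\Big(\frac1{|\beta-z|}+\frac1{|w-z|}\Big).$$
Expanding $m$ in the eigenbasis of $B$ and using (4) gives
$$\int_{\mathcal C}|F'|\frac{|m|}{|y|}\,|dz|\lesssim P_w(a).\tag{7}$$
If $\operatorname{dist}(w,n\mathcal K)\ge cn$, then $|y|(1+\operatorname{dist}(z,n\mathcal K))\ge cn$, and the same integral is $\lesssim\|a\|^2/n\le1$.

(c) For $\xi\in[0,1]$, let $R_\xi$ and $m_\xi$ correspond to $B+\xi\operatorname{diag}b$. On $\mathcal C$, the resolvent identity gives $\|R_\xi a-Ra\|\le\frac12\|1_JRa\|$. Consequently
$$|\partial_\xi m_\xi|\le\|1_JR_\xi a\|^2\le\tfrac94\|1_JRa\|^2,\qquad|y-m_\xi|\ge\tfrac12\|Ra\|^2 .$$
It follows that $|y-m|\le6|y-m_\xi|$. By (6), we may take
$$U_w=\int_{\mathcal C}|F'|\,\frac{\|1_JRa\|^2}{|y-m|}\,|dz| .$$
Now $\mathbb E_J\|1_JRa\|^2=\theta\|Ra\|^2$. The bound $|y|\le|y-m|+|m|$ and (5) give $\|Ra\|^2/|y-m|\le|m|/|y|$. Apply (7).

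(d) Since $P_w(a+\xi b)\le2P_w(a)+2P_w(b)$, it suffices to bound the derivative in direction $b$ at an arbitrary $a$. Put $e=(1,0)$, $\tilde b=(0,b)$ and $T=1+P_w(a)$. The derivative is $-2\tilde b^\top F'(H)e$. By Cauchy–Schwarz, its square is at most
$$C\;\tilde b^\top(T+|H-w|)^{-1}\tilde b\;\cdot\;e^\top(T+|H-w|)e .$$
For $z=w+\mathrm it$ with $t\ge1$,
$$(H-z)^{-1}\tilde b=(0,Rb)+\frac{a^\top Rb}{y-m}\,(1,Ra),\qquad|a^\top Rb|^2\le2P_w(a)P_w(b).$$
By (5), the squared norm of this vector is at most $2\|Rb\|^2+4P_w(a)P_w(b)/t^2$. Integrating over $t\ge T$ bounds the first factor by $8P_w(b)$.

For the second factor,
$$e^\top|H-w|e=\frac2\pi\int_0^\infty e^\top\frac{(H-w)^2}{(H-w)^2+t^2}e\,dt=\frac2\pi\int_0^\infty\operatorname{Re}\frac{m}{\mathrm it+m}\,dt .$$
The integrand is at most $1$, and for $t\ge1$ it is at most $\min(2P_w(a)/t,\,n/t^2)$. The second factor is therefore $\lesssim T$. ∎

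**Reduction to one node.** Let
$$Z=\tfrac1n\big(\operatorname{Tr}F(\mathbf L)-\mathbb E_\omega\operatorname{Tr}F(\mathbf L+\Omega)\big).$$
This is a bounded function of the graph. Adding an edge adds a positive semidefinite matrix of trace two to $\mathbf L$, so it changes $Z$ by $O(1/n)$.

Fix a node $j$ with adjacency vector $a$. Let $B'$ be the Laplacian of $G_n-j$ plus $\operatorname{diag}(\omega_i1_{i<j})$. Put $B=B'+\operatorname{diag}a$ and $\tau_j(w)=\tau(a,B,w)$. Inserting the $\omega_j$ one at a time gives
$$\mathbb EZ^2=\frac1n\sum_j\mathbb E\big[Z\,(\tau_j(d_j)-\tau_j(d_j+\omega_j))\big].$$
The variable $\omega_j$ is independent of $(Z,\tau_j,d_j)$, and $\mathbb P(|\omega_j|>\varepsilon^2n)=O(\varepsilon)$. It therefore suffices to prove, uniformly in $j$ and in the integer $\ell$, that
$$\mathbb E|\tau_j(d_j+\ell)|\lesssim1,\tag{8}$$
$$\big|\mathbb E[Z\,(\tau_j(d_j)-\tau_j(d_j+\ell))]\big|\lesssim\sqrt\varepsilon\qquad\text{if }|\ell|\le\varepsilon^2n.\tag{9}$$

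Let $\mathcal G$ be generated by $G_n-j$, its latent variables, and $(\omega_i)_{i<j}$. Let $(\beta_\alpha,v_\alpha)$ be orthonormal eigenpairs of $B'$. With $\mathbf w_x=(W(x,u_i))_{i\ne j}$, define
$$\bar a_\alpha=\log n+\sup_x|\langle\mathbf w_x,v_\alpha\rangle|,\qquad P^*(w)=\sum_\alpha\frac{\bar a_\alpha^2}{1+|\beta_\alpha-w|}.$$
A Lipschitz function $\phi$ on an interval $I\ni x_0$ satisfies
$$\sup_I|\phi|^2\le2|\phi(x_0)|^2+2|I|\int_I|\phi'|^2.\tag{10}$$
With Parseval's identity, this gives $\sum_\alpha\bar a_\alpha^2\lesssim n$. Hence $\sum_{k=0}^nP^*(k+\ell)\lesssim n$ for every $\ell$. By Hoeffding's inequality and Claim 1(a), w.o.p. $P_w(a)\le CP^*(w)$ for all $w$.

Each $W_x$ is Lipschitz and attains its mean $\delta(x)$. It therefore lies in $[c,1-c]$ on an interval of length $c$. So w.o.p. the variance of $d_j$ given $(\mathcal G,u_j)$ is at least $c'n$ for all $u_j$, and its point probabilities are $O(n^{-1/2})$. The probability of the value $k$ is negligible unless $|n\delta(u_j)-k|\le2\sqrt n\log n$. Integrating over $u_j$ gives $\mathbb P(d_j=k\mid\mathcal G)\lesssim1/n$ w.o.p. Since $P^*$ is $\mathcal G$-measurable, Claim 1(b) proves (8).

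**Partial resampling.** From now on $|\ell|\le\varepsilon^2n$. The measure $\int_0^{1-\varepsilon}\mathrm{Unif}[x_0,x_0+\varepsilon]\,dx_0$ differs from the law of $u_j$ by mass $\varepsilon$, located within $\varepsilon$ of the endpoints. For such $u_j$, both $d_j$ and $d_j+\ell$ are w.o.p. at distance at least $cn$ from $n\mathcal K$. By Claim 1(b), this mass contributes $\lesssim\varepsilon$ to (9). We may thus take $u_j$ uniform on $I=[x_0,x_0+\varepsilon]$ and integrate over $x_0$.

Put $\theta=4L_W\varepsilon$. For $x\in I$, define $W^0$ and $W^1_x$ by
$$W^0=\min\Big\{1,\frac{(W_{x_0}-\theta/2)_+}{1-\theta}\Big\},\qquad W_x=(1-\theta)W^0+\theta W^1_x .$$
Since $|W_x-W_{x_0}|\le\theta/4$, the function $W_x^1$ takes values in $[0,1]$. It lies in $[\frac14,\frac34]$ wherever $W_{x_0}\in[\frac\theta2,1-\frac\theta2]$. Also $|\partial_xW_x^1|\le1/\varepsilon$.

Generate $a$ as follows. Draw $a^0_i\sim\mathrm{Bernoulli}(W^0(u_i))$. Independently, put each index in a set $J$ with probability $\theta$. Keep $a_i=a_i^0$ outside $J$, and draw fresh $a_i\sim\mathrm{Bernoulli}(W^1_{u_j}(u_i))$ on $J$. This gives $a$ its correct law. Put $b=a-a^0$ and $\mathcal F=\sigma(\mathcal G,a^0,J)$, and note that $u_j$ is independent of $\mathcal F$.

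**Claim 2.** W.o.p. the function $\nu(k)=\mathbb P(d_j=k\mid\mathcal F)$ satisfies $\nu(k)\le C/(\varepsilon n)$ for all $k$. Moreover, suppose that $k/n$ is at distance at least $\varepsilon^2$ from the endpoints of $\delta(I)$. Then $\nu(k)=(\rho(k/n)+O(\varepsilon))/(\varepsilon n)$ if $k/n\in\delta(I)$, and $\nu(k)$ is negligible otherwise.

*Proof.* Let $\mu(x)$ and $v(x)$ be the mean and variance of $d_j$ given $\mathcal F$ and $u_j=x$. The function $v$ is $(n/\varepsilon)$-Lipschitz. Hoeffding's inequality on a grid of mesh $n^{-2}$ shows that w.o.p., for all $x,x'\in I$,
$$v(x)\ge c\varepsilon n,\qquad|\mu(x)-n\delta(x)|\le n^{0.55},$$
$$|\mu(x)-\mu(x')-n(\delta(x)-\delta(x'))|\le1+n^{0.55}|x-x'| .$$
Up to a negligible error, only $I_k=\{x\in I:|\delta(x)-k/n|\le n^{-0.4}\}$ contributes to $\nu(k)$. If $I_k$ is nonempty, fix $x_*\in I_k$. On $I_k$,
$$\mu(x)=\mu(x_*)+n\delta'(x_*)(x-x_*)+O(n^{0.2}),\qquad v(x)=v(x_*)(1+O(n^{-0.39})).$$
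By the local limit theorem, $\mathbb P(d_j=k\mid\mathcal F,u_j=x)$ is within $O(n^{-0.7})$ of the Gaussian density at $k$ with this affine mean and variance $v(x_*)$. Its integral over $I_k$ is therefore at most $1/(n\delta'(x_*))+O(n^{-1.1})$. Equality holds, up to the same error, when $I_k$ avoids the endpoints of $I$. Divide by $|I|=\varepsilon$. ∎

**Proof of (9).** Let $\Lambda$ be the set of integers $k$ with $\operatorname{dist}(k/n,\delta(I))\le2\varepsilon^2$. For a nonnegative $\mathcal F$-measurable function $Y$ on $\mathbb Z$, put
$$\mathcal A[Y]=\frac1{\varepsilon n}\int_0^{1-\varepsilon}\sum_{k\in\Lambda}\mathbb EY(k)\,dx_0 .$$
Claim 2 gives $\int\mathbb EY(d_j+\ell)\,dx_0\le C\mathcal A[Y]$, up to a negligible error. Each $k$ belongs to $\Lambda$ for a set of $x_0$ of measure $O(\varepsilon)$, and $P^*$ does not depend on $x_0$. Thus $\mathcal A[1+P^*]\lesssim1$.

With $g_x=(W_x^1(u_i)-a_i^0)_{i\ne j}$, define
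$$\bar b_\alpha=\|1_Jv_\alpha\|\log n+\sup_{x\in I}|\langle1_Jg_x,v_\alpha\rangle|,\qquad Q(w)=\sum_\alpha\frac{\bar b_\alpha^2}{1+|\beta_\alpha-w|}.$$
By Hoeffding's inequality given $(\mathcal F,u_j)$, w.o.p. $P_w(b)\le CQ(w)$ for all $w$. Hence also $P_w(a^0)\le C(P^*+Q)(w)$.

For a fixed vector $g$ and unit vector $v$, we have $\mathbb E_J\langle1_Jg,v\rangle^2\le\theta^2\langle g,v\rangle^2+\theta\|g\|_\infty^2$. By (10), $\mathbb E_J\bar b_\alpha^2\lesssim\theta+\theta^2r_\alpha$, where
$$r_\alpha=\langle g_{x_0},v_\alpha\rangle^2+\varepsilon\int_I\langle\partial_xg_x,v_\alpha\rangle^2dx,\qquad\sum_\alpha r_\alpha\le2n .$$
Since $\bar a_\alpha\ge1$, it follows that $\mathcal A[Q]\lesssim\theta\mathcal A[P^*]+\theta^2/\varepsilon\lesssim\varepsilon$.

Put $B^0=B'+\operatorname{diag}a^0$ and $\tau^0(w)=\tau(a^0,B^0,w)$. Change $B^0$ to $B$ using Claim 1(c), and then $a^0$ to $a$ using Claim 1(d). W.o.p., for all $w$,
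$$|\tau_j(w)-\tau^0(w)|\lesssim U_w+\sqrt{Q(w)\,(1+P^*(w)+Q(w))}.$$
The right side is $\mathcal F$-measurable. Since $J$ is independent of $(a^0,B^0)$, we have $\mathcal A[U]\lesssim\varepsilon$. By Cauchy–Schwarz, replacing $\tau_j$ by $\tau^0$ in (9) costs $\lesssim\sqrt\varepsilon$.

Next replace $Z$ by its value $Z^0$ on the graph in which $j$ has adjacency vector $a^0$. W.o.p. $|Z-Z^0|\le C|J|/n\le C\varepsilon$, and $\mathcal A[|\tau^0|]\lesssim1$, so this costs $\lesssim\varepsilon$.

Both $Z^0$ and $\tau^0$ are $\mathcal F$-measurable. By Claim 1(b), the remaining expression is
$$\lesssim\int\mathbb E\sum_k|\nu(k)-\nu(k-\ell)|\,(1+P^*(k)+Q(k))\,dx_0 .$$
The $Q$ term is at most $C\mathcal A[Q]$. For the other terms, Claim 2 and the Lipschitz continuity of $\rho$ give, up to a negligible error,
$$|\nu(k)-\nu(k-\ell)|\le\frac C{\varepsilon n}\Big(\varepsilon1_\Lambda(k)+1\{\operatorname{dist}(k/n,\partial\delta(I))\le2\varepsilon^2\}\Big).$$
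This bound is deterministic, vanishes for $k\notin[0,n]$, and has $x_0$-integral $O(\varepsilon/n)$. Those terms therefore contribute $\lesssim\varepsilon$. This proves (9) and the lemma. ∎

### 5.2 Proof of Lemma 3.2

Put $z_0=E-\mathrm i\varepsilon^3$. For a set $S$ of nodes, let $\mathbf L^{(S)}$ be the principal submatrix of $\mathbf L$ on $S^c$. For $j\in S$, let $a_j$ be column $j$ of $\mathbf A$ restricted to $S^c$.

**Claim 3.** Fix $r_0$ and put $R=(\mathbf L^{(S)}+\mathrm i\eta-z)^{-1}$. W.o.p., uniformly over $|S|\le r_0$, $i,j\in S$ and $|z-nE|\le2\sqrt n$,
$$\operatorname{Tr}R=\int_0^1\frac{dy}{\delta(y)-z_0}+o(1),\qquad a_i^\top Ra_j=M_{z_0}(u_i,u_j)+1_{i=j}\Gamma_{z_0}(u_i)+o(1).$$

*Proof.* By a union bound we may fix $S$. On $S^c$, let $\bar W=(W(u_k,u_l))$, $\bar L=\operatorname{diag}(n\delta(u_k))-\bar W$ and $\bar R=(\bar L-nz_0)^{-1}$. The Hoeffding and matrix Bernstein inequalities give $\|\mathbf L^{(S)}-\bar L\|\lesssim\sqrt n$ w.o.p. Hence $\|R-\bar R\|\le n^{-3/2+o(1)}$, and we may replace $R$ by $\bar R$.

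Condition on the latent variables. The $a_i$ are then independent, with independent entries and means $\mathbf w_i=(W(u_i,u_k))_{k\in S^c}$. Since $\|\bar R\|_F$ and $\|\bar R\mathbf w_i\|$ are at most $n^{-1/2+o(1)}$, the Hanson–Wright and Hoeffding inequalities give
$$a_i^\top\bar Ra_j=\mathbf w_i^\top\bar R\mathbf w_j+1_{i=j}\sum_kW(u_i,u_k)(1-W(u_i,u_k))\bar R_{kk}+o(1).$$
Two applications of the resolvent identity give $\bar R_{kk}=n^{-1}(\delta(u_k)-z_0)^{-1}+O(n\eta^{-3})$. Hoeffding's inequality then identifies the trace and the $\Gamma$ term.

For the remaining term, let $g=(\mathcal L_W-z_0)^{-1}W_{u_j}$. Its defining equation and $\|g\|_2\le\varepsilon^{-3}$ show that $g$ has a continuous version bounded by $2\varepsilon^{-6}$. Put $\mathbf g=(g(u_k))_{k\in S^c}$. By Hoeffding's inequality, every entry of $(\bar L/n-z_0)\mathbf g-\mathbf w_j$ has size at most $n^{-1/2+o(1)}$. Therefore
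$$\mathbf w_i^\top\bar R\mathbf w_j=n^{-1}\mathbf w_i^\top\mathbf g+o(1)=M_{z_0}(u_i,u_j)+o(1).\qquad∎$$

Let $\gamma$ be the Cauchy law with density $\gamma_\eta$, and write the law of $\omega_j$ as $\gamma+q$. The signed measure $q$ has mass zero and total variation two. Put
$$H_S=\mathbf L+\mathrm i\eta\operatorname{diag}(1_{S^c})+\operatorname{diag}(\omega_j1_{j\in S}).$$

**Claim 4.** If $T<2\pi r_0$, then uniformly for $0\le t\le T$, up to a negligible error,
$$\mathbb E_\omega e^{\mathrm it(\mathbf L+\Omega)}=\sum_{|S|<r_0}\int e^{\mathrm itH_S}\,q^{\otimes S}(d\omega).$$

*Proof.* Expand $(\gamma+q)^{\otimes n}$, and let $S$ be the set of coordinates carrying $q$. The exponential is holomorphic in $\omega$ and has norm at most one when all $\operatorname{Im}\omega_j\ge0$. Integration against $\gamma$ therefore substitutes $\omega_j=\mathrm i\eta$, which is Lloyd's identity [10]. This gives the stated terms.

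Group the other terms by the first $r_0$ coordinates carrying $q$. There are at most $n^{r_0}$ groups. Within a group, the remaining coordinates are integrated against a probability measure on real vectors. It thus suffices to show that integrating $e^{\mathrm it(H+\operatorname{diag}\omega)}$ against $q$ in $r_0$ coordinates gives $O(e^{-c\eta})$, uniformly over real symmetric $H$.

Dropping the factor $\tanh(\pi\eta)$ changes $q$ by $O(e^{-\eta})$ in total variation. By Poisson summation, the resulting measure $q'$ satisfies
$$\int e^{\mathrm it\omega}q'(d\omega)=\sum_{k\ne0}e^{-\eta|t-2\pi k|}.$$
On compact subsets of $(-2\pi,2\pi)$, this function and its derivatives are $O(e^{-c\eta})$. A smooth frequency cutoff therefore splits $q=q_1+q_2$, where $q_1$ has total variation $O(e^{-c\eta})$ and the characteristic function of $q_2$ vanishes on $[0,T/r_0]$.

The product $(e^{\mathrm itH/N}e^{\mathrm it\operatorname{diag}(\omega)/N})^N$ is a trigonometric polynomial in $\omega$. Each of its frequency vectors is nonnegative with sum at most $T$. One of the $r_0$ coordinates thus has frequency in $[0,T/r_0]$, and the integral against $q_2^{\otimes r_0}$ vanishes. Let $N\to\infty$, using the Lie product formula and dominated convergence. ∎

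By linearity and complex conjugation, it suffices to treat $\hat\psi$ supported in $(-2,2)$ or in some interval $(1,T)$.

**Case 1: $\operatorname{supp}\hat\psi\subset(-2,2)$.** Apply Claim 4 with $r_0=1$, taking adjoints for $t<0$. The quantity in the lemma becomes
$$\int\psi(y)\operatorname{Tr}\gamma_\eta(\mathbf L-s-y)\,dy+o(1).$$
The trace is at most $\varepsilon^{-3}$. By Claim 3 with $S=\emptyset$, it tends to $\rho(E)$ uniformly for $|y|\le\sqrt n$. The limit is $\rho(E)\hat\psi(0)$, as required.

**Case 2: $\operatorname{supp}\hat\psi\subset(1,T)$.** Fix $r_0>T/(2\pi)$, and put
$$v=2+\sup|M_E|+\sup|\Gamma_E|,\qquad Y=4r_0v .$$
The term $S=\emptyset$ in Claim 4 is negligible, because $t\ge1$. The eigenvalues of $H_S$ lie in the closed upper half-plane, and $\psi$ decays rapidly on $\{\operatorname{Im}z\ge-Y\}$. Cauchy's formula gives
$$\mathbb E_\omega\operatorname{Tr}\psi(\mathbf L+\Omega-s)=\frac1{2\pi\mathrm i}\int_{\mathbb R-\mathrm iY}\psi(z-s)\,\Theta(z)\,dz+o(1),\tag{11}$$
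where
$$\Theta(z)=\sum_{1\le|S|<r_0}\int\operatorname{Tr}(z-H_S)^{-1}q^{\otimes S}(d\omega).$$
Since $|\Theta|\le Cn^{r_0}$ on the contour, the part with $|\operatorname{Re}z-s|>\sqrt n$ is negligible. We work in the region $|\operatorname{Re}z-s|\le\sqrt n+1$, $|\operatorname{Im}z+Y|\le1$.

The Schur complement formula gives
$$\det(H_S-z)=\det(\mathbf L^{(S)}+\mathrm i\eta-z)\,\det\big(\operatorname{diag}(d_j+\omega_j-z)_{j\in S}+V^S\big),$$
where $V^S_{ij}=-\mathbf A_{ij}-a_i^\top Ra_j$. By Claim 3 and Proposition 3.1, w.o.p. and uniformly,
$$V^S_{ij}=-\mathbf A_{ij}-M_E(u_i,u_j)-1_{i=j}\Gamma_E(u_i)+o(1).$$
In particular $\|V^S\|\le r_0v=Y/4$. We may therefore expand the logarithm of the second determinant in powers of $V^S$. Any term that does not involve every $\omega_j$, $j\in S$, integrates to zero, because $q$ has mass zero. Using $\operatorname{Tr}(z-H_S)^{-1}=\partial_z\log\det(H_S-z)$, we obtain
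$$\Theta(z)=-\sum_jI_1(z-d_j)+\partial_z\sum_S\sum_{N\ge1}\frac{(-1)^{N-1}}N\sum_{\mathbf j}V^S_{j_1j_2}\cdots V^S_{j_Nj_1}\prod_{l\in S}I_{N_l}(z-d_l).$$
Here $\mathbf j\in S^N$ contains every element of $S$, and $I_m(y)=\int(\omega-y)^{-m}q(d\omega)$.

For $1\le-\operatorname{Im}y\le2Y$, Poisson summation and residues give
$$I_1(y)=\sum_{k\ne0}\int\frac{\gamma_\eta(\omega)e^{-2\pi\mathrm ik\omega}}{\omega-y}\,d\omega+O(e^{-\eta})=-2\pi\mathrm i\,\gamma_\eta(y)\sum_{k\ge1}e^{-2\pi\mathrm iky}+O(e^{-\eta}).$$
The poles at $\pm\mathrm i\eta$ contribute only to the error. Now take $y=z-d_j$. *Because $d_j$ is an integer, the periodic factor does not depend on $j$.* Moreover $\gamma_\eta(z-d_j)/\gamma_\eta(s-d_j)\to1$ uniformly, and $\gamma_\eta(s-d_j)\ge n^{-2}$. Since $I_m=I_1^{(m-1)}/(m-1)!$, Cauchy estimates on discs of radius $Y/2$ give, uniformly in $m$ and $j$,
$$I_m(z-d_j)=\gamma_\eta(s-d_j)\big(\phi_m(z)+o(1)(2/Y)^m\big),\qquad\phi_m(z)=\sum_{k\ge1}\frac{(-2\pi\mathrm i)^mk^{m-1}}{(m-1)!}e^{-2\pi\mathrm ikz}.$$
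The series for $\phi_m$ has absolute sum at most $C(2/Y)^m$.

It remains to sum over nodes. Let $\Psi$ be a bounded continuous function of $r$ latent variables and their induced subgraph. We claim that
$$\sum_{j_1,\dots,j_r\text{ distinct}}\Psi\big((u_{j_l}),(\mathbf A_{j_lj_{l'}})\big)\prod_l\gamma_\eta(s-d_{j_l})=\rho(E)^r\,\mathbb E\Psi(x,\dots,x,A^{(r)})+o_P(1).$$
Indeed, w.o.p. each weight equals $(1+o(1))\,n^{-1}\gamma_{\varepsilon^3}(E-\delta(u_j))$, uniformly in $j$. With these new weights, the mean converges because the Poisson kernel is an approximate identity. The variance is $O(n^{-1}\varepsilon^{-6r})$, because disjoint tuples are independent.

Apply this to each word in the expansion of $\Theta$. The sum over $N$ is dominated by $C\sum_N(2r_0v/Y)^N$ times the total weight, which is bounded in probability. We may thus pass to the limit term by term, uniformly in $z$. Cauchy's estimate then permits differentiation on the part of the contour with $|\operatorname{Re}z-s|\le\sqrt n$. This gives
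$$\Theta(z)=-\rho\,\phi_1(z)+\partial_z\sum_{r=1}^{r_0-1}\frac{\rho^r}{r!}\sum_{N\ge r}\frac{(-1)^{N-1}}N\sum_{\mathbf j}\mathbb E[V_{j_1j_2}\cdots V_{j_Nj_1}]\prod_{l=1}^r\phi_{N_l}(z)+o_P(1).$$
By (2), the coefficient of $e^{-2\pi\mathrm ikz}$ is $2\pi\mathrm i\,c_k(E)$ for $1\le k<r_0$. Finally,
$$\int_{\mathbb R-\mathrm iY}\psi(z-s)e^{-2\pi\mathrm ikz}dz=\hat\psi(2\pi k)e^{-2\pi\mathrm iks},$$
which vanishes for $k\ge r_0$. Substitution in (11) proves the lemma. ∎

### 5.3 Proofs of Theorems 2–4

**Integration over the spectrum.** We first show that $|c_k|\le\rho$ almost everywhere. Take a bandlimited $\psi_0\ge0$ with integral one and $\operatorname{supp}\hat\psi_0\subset(-1,1)$. For $k\ne0$ and $|\zeta|=1$, apply Lemma 3.2 at $s=\lfloor nE\rfloor$ to the nonnegative function $\psi_0(y)(1-\operatorname{Re}(\zeta e^{2\pi\mathrm iky}))$. This gives $\rho-\operatorname{Re}(\zeta c_k)\ge0$.

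Now let $\psi\ge0$ be bandlimited with integral one. Let $X_n(E)$ be the left side in Lemma 3.2 at $s=nE$, and let $Y_n(E)$ be the finite sum on the right. Then $X_n\ge0$, $\int_\Delta X_n\le1$ and $|Y_n|\le C$. The Riemann–Lebesgue lemma gives $\int_\Delta Y_n\to1$. Hence, by dominated convergence,
$$\mathbb E\int_\Delta|X_n-Y_n|\le2\int_\Delta\mathbb E(Y_n-X_n)_++o(1)\to0 .$$
For $F_n$ as in Lemma 3.1, we have $n^{-1}\mathbb E_\omega\operatorname{Tr}(\psi*F_n)(\mathbf L+\Omega)=\int F_n(nE)X_n(E)\,dE$. That lemma therefore yields
$$\tfrac1n\operatorname{Tr}(\psi*F_n)(\mathbf L)=\sum_k\hat\psi(2\pi k)\,\mathcal I_{n,k}+o_P(1),\qquad\mathcal I_{n,k}=\int_\Delta F_n(nE)\,c_k(E)\,e^{-2\pi\mathrm iknE}dE .$$

Suppose also that the $F_n$ are uniformly Lipschitz, and that $\mathcal I_{n,k}\to0$ for each $k$ outside a fixed finite set $\mathcal S$. Take $\psi(y)=T\psi_0(Ty)$, so that $\|\psi*F_n-F_n\|_\infty=O(1/T)$. Letting $n\to\infty$ and then $T\to\infty$ gives
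$$\tfrac1n\operatorname{Tr}F_n(\mathbf L)=\sum_{k\in\mathcal S}\mathcal I_{n,k}+o_P(1).\tag{12}$$

**Proof of Theorem 4.** For $g\in C_c^\infty(\Delta)$, take $F_n(y)=g(y/n)e^{2\pi\mathrm iky}$. By the Riemann–Lebesgue lemma, (12) applies with $\mathcal S=\{k\}$. The case $k=0$ and $\int\rho=1$ show that an arbitrarily small fraction of the eigenvalues lies outside a sufficiently large compact subset of $\Delta$. Approximation extends the result to continuous $g$. ∎

The other two theorems use a nonstationary phase estimate. Put $\lambda=(1-\cos\vartheta)/2$, so that $|d\lambda/d\vartheta|=\sqrt{\lambda(1-\lambda)}$. Polynomials of degree $K$ in $\lambda$ are exactly the cosine polynomials of degree $K$ in $\vartheta$. Fix $g\in C_c^\infty(0,1)$ and $\xi\in\mathbb R$. Three integrations by parts give:

$(*)$ The $l$-th Fourier coefficient of $\vartheta\mapsto g(\lambda)e^{\mathrm i\xi n\lambda}$ is $O((n+|l|)^{-3})$, uniformly over $l$ for which $|l|/n$ stays a fixed distance from $\{|\xi|\sqrt{\lambda(1-\lambda)}:\lambda\in\operatorname{supp}g\}$.

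**Proof of Theorem 3.** The polynomial $\Pi_n(\lambda)=\lambda f_n(\lambda)^2$ has degree at most $2K_n+1$ and is bounded by one on $[0,1]$. For a cutoff $\chi\in C_c^\infty(\Delta)$ with $0\le\chi\le1$, put $F_n(y)=(\chi\Pi_n)(y/n)$. These functions are uniformly Lipschitz by Bernstein's inequality $|\Pi_n'(\lambda)|\le(2K_n+1)/\sqrt{\lambda(1-\lambda)}$.

Let $|k|>m$ and $g\in C_c^\infty(\Delta)$. Since $E(1-E)$ is strictly concave, on $\operatorname{supp}g$ we have
$$2\pi|k|\sqrt{E(1-E)}>2(m+1)\kappa_*\ge\limsup(2K_n+1)/n .$$
The $O(n)$ cosine coefficients of $\Pi_n$ are bounded by two, so $(*)$ gives $\int g\,\Pi_ne^{-2\pi\mathrm iknE}dE\to0$. Approximating $\chi c_k$ in $L^1$ by such $g$ shows that $\mathcal I_{n,k}\to0$.

Apply (12) with $\mathcal S=\{-m,\dots,m\}$. By Theorem 4, removing the cutoff changes each side by at most $(2m+1)\int(1-\chi)\rho+o_P(1)$. Let $\chi\uparrow1$ and use (1). ∎

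**Proof of Theorem 2.** Sufficiency is Theorem 3 with $m=0$.

For necessity, suppose that $K_n\ge\kappa n$ along a subsequence, with $\kappa>\kappa_*$. The open set $O=\{E\in\Delta:\pi\sqrt{E(1-E)}<\kappa\}$ is nonempty. Take a real $g\in C_c^\infty(O)$ with $|g|\le\frac12$, and a phase $\alpha$. By $(*)$, truncating a cosine series gives filters of order $\lfloor\kappa n\rfloor$ such that
$$f_n(\lambda)=g(\lambda)\cos(\pi n\lambda-\alpha)+o(1)\quad\text{uniformly on }[0,1].$$
By (1) and Theorem 4, in probability,
$$h_{G_n}\to\frac12\int_\Delta Eg(E)^2\rho(E)\,dE+\frac12\operatorname{Re}\Big(e^{-2\mathrm i\alpha}\int_\Delta Eg(E)^2c_1(E)\,dE\Big).\tag{13}$$
By the Riemann–Lebesgue lemma, the degree law predicts only the first term. By (3), $c_1\ne0$ almost everywhere. Concentrating $g$ near a Lebesgue point of $c_1$ in $O$ makes the last integral nonzero. Taking $2\alpha$ equal to its argument makes the second term positive, so the degree law fails along the subsequence. ∎
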